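\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]

\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fro}{\mathrm{F}}
\newcommand{\tr}{\mathrm{tr}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\ord}{ord}

\title{Recurrence length versus conditioning for\\ rational Krylov bases of normal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rational functions orthonormal for a discrete inner product with $m$ distinct complex nodes generally satisfy a long recurrence. Biorthogonal ones satisfy a short recurrence, but can form an ill-conditioned basis. We show that the trade-off between these extremes is governed by one geometric quantity $\rho$ of the nodes, which is bounded on convex curves and of size $\sqrt m$ on a square grid. For any nodes and poles there are weights for which every nested basis with a recurrence of order $r$ has an oblique projector of norm at least $c\rho/(r+1)$. Conversely, for all weights and poles, some nested basis within $\varepsilon$ of the orthonormal one has a recurrence of order at most $L^{O(1)}(\rho/\varepsilon+1/\varepsilon^2)$. Here $L$ is logarithmic in $m$ and in the ratio of the largest to the smallest distance between nodes. For every $r\geq\mu$, where $\mu=2^{O(\sqrt{\log m})}L^{O(1)}$, projector norms at most $2\mu(1+\rho/r)$ are attainable. The upper bounds are existence results in exact arithmetic.
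\end{abstract}

\section{Introduction}

Least squares approximation by rational functions with prescribed poles, and Krylov subspace methods for normal matrices, both require a basis for a nested sequence of spaces. One would like this basis to be well conditioned and to satisfy a short recurrence. For nodes on a line or a circle the orthonormal basis has both properties \cite{Gr93,VBFaGeMa05}.

For general nodes, Van Buggenhout, Van Barel and Vandebril \cite{VVV22} formulate two inverse eigenvalue problems. The first yields an orthonormal basis and a full Hessenberg pencil of recurrence coefficients. The second, which builds on \cite{VVV19}, yields biorthogonal bases and a tridiagonal pencil. They conclude that the choice between the two trades accuracy against efficiency. This leaves open how much of the loss is unavoidable. The dual weights and poles might be chosen better, and there are many recurrence lengths between three and $m$.

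The classical theory of short recurrences concerns exact orthogonality. For polynomials, the Faber--Manteuffel theorem \cite{FaMa84,LiSt08} ties a banded Hessenberg matrix to the condition that $\bar z$ agrees on the nodes with a polynomial of low degree. Multiple recursions allow a rational function instead \cite{BaMa00}, but its degree is proportional to $m$ unless the nodes lie on a line or a circle \cite{Li07}. A normal matrix can be reduced unitarily to bandwidth $O(\sqrt m)$ \cite{ElIk97,Hu02}, but that reduction uses the adjoint and does not preserve the Krylov subspaces. Without orthogonality, Newton and Chebyshev bases \cite{Re90,PhRe12} and the choice of the left starting vector in the Lanczos iteration \cite{Gr98} have been studied. We know of no earlier result that gives, for arbitrary nodes, the best conditioning attainable with a given recurrence length.

This manuscript determines that conditioning, for the least favourable weights, in terms of a packing ratio $\rho$ of the nodes. A recurrence of order $r$ has, on average, at most $r+2$ terms. The factors $L$ and $\mu$ below are defined in \eqref{eq:L} and \eqref{eq:mu}. If the distances between nodes differ by at most a fixed power of $m$, then $L=O(\log m)$ and $\mu=m^{o(1)}$.
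\begin{enumerate}
\item For suitable weights, every nested basis of order $r$ has a projector of norm at least $c\rho/(r+1)$. On a square grid, a tridiagonal pencil then forces a condition number of at least $c\sqrt m$, whatever dual weights and poles are used.
\item For all weights and poles, order $L^{O(1)}(\rho/\varepsilon+1/\varepsilon^2)$ suffices to come within $\varepsilon$ of the orthonormal basis. For fixed $\varepsilon$ this is $L^{O(1)}$ on every convex curve.
\item For all weights and poles and every $r\ge\mu$, order $r$ suffices for projectors of norm at most $2\mu(1+\rho/r)$.
\end{enumerate}
Thus exact orthogonality imposes an algebraic condition on the nodes, whereas good conditioning imposes a metric one: the nodes must be close to one-dimensional at every scale.

A continuous analogue of the second statement is the Cauchy projector on a smooth closed curve. It has the same range as the orthogonal Szeg\H{o} projector \cite{KeSt78}, and its commutator with multiplication by $z$ has rank one. For arbitrary weights and poles we have no such explicit kernel. We build a substitute by random sampling, as in Maurey's empirical method \cite{Pi81}, on the block partition of the fast multipole method \cite{GrRo87}.

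Section \ref{sec:problem} states the problem and expresses it in terms of projectors. The lower bound is proved in Section \ref{sec:lower}. Section \ref{sec:approx} approximates the orthogonal projectors by matrices of low displacement rank, and Section \ref{sec:bases} turns these approximations into bases. Section \ref{sec:nodes} combines the bounds and applies them to several node sets.

\section{Problem definition and reformulation}\label{sec:problem}

Let $z_1,\dots,z_m\in\mathbb C$ be distinct nodes, $m\geq2$, and $Z=\diag(z_1,\dots,z_m)$. Let $v\in\mathbb C^m$ be a weight vector without zero entries. Let $\Xi=\{\xi_i\}_{i=1}^{m-1}$ be poles in $\mathbb C\cup\{\infty\}$, different from the nodes. The rational Krylov subspaces are
\[
\K_k=\{p(Z)q_{k-1}(Z)^{-1}v:\ \deg p<k\},\qquad
q_k(z)=\prod_{i\le k,\ \xi_i\neq\infty}(z-\xi_i),
\]
for $k=1,\dots,m$. They are nested and $\dim\K_k=k$. If a rational function $f$ is identified with $f(Z)v$, the Euclidean inner product becomes $\sum_i|v_i|^2f(z_i)\overline{g(z_i)}$. Any normal matrix with a cyclic starting vector reduces to this setting by a unitary change of basis.

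The spectral, Frobenius and trace norms are written $\|\cdot\|$, $\|\cdot\|_\Fro$ and $\|\cdot\|_\tr$. We put $[A,B]=AB-BA$, $P^\perp=I-P$ and $E_k=\diag(I_k,0)$. Projectors may be oblique.

\begin{definition}[Nested basis and order]
A matrix $V\in\mathbb C^{m\times m}$ is a \emph{nested basis} if its first $k$ columns span $\K_k$ for every $k$. With $M=V^{-1}ZV$, its \emph{order} is
\[
\ord V=\max_{1\le k<m}\rank M(1{:}k,\,k{+}1{:}m).
\]
Its projectors are $\Pi_k=VE_kV^{-1}$. We write $Q$ for a unitary nested basis and $P_k=QE_kQ^H$.
\end{definition}

The order is the upper quasiseparable order of $M$ \cite{EiGo99}. Lemma \ref{lem:pencil} relates it to the number of terms in the recurrence. For $k<m$, the norm $\|\Pi_k\|=\|I-\Pi_k\|$ is the largest factor by which truncating an expansion in $V$ after $k$ terms can exceed the least squares error. It is at most the condition number $\|V\|\|V^{-1}\|$.

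\begin{problem}[Length versus conditioning]\label{prob}
Given the nodes and poles, determine
\[
\kappa_r=\sup_v\ \inf_{\ord V\le r}\ \max_k\|\Pi_k\| .
\]
Determine also the least $r=r(\varepsilon)$ such that every $v$ admits a nested basis with $\ord V\le r$ and $\|V-Q\|\le\varepsilon$.
\end{problem}

\begin{definition}[Packing ratio]
The \emph{packing ratio} $\rho$ is the largest value of $n\delta/R$ such that some closed disc of radius $R$ contains $n\ge2$ nodes with mutual distances at least $\delta$.
\end{definition}

Taking $n=2$ gives $\rho\ge4$, and comparing areas gives $\rho\le4\sqrt m$. We also put
\begin{equation}\label{eq:L}
L=\log_2\left(2m\,\frac{\max_{i,j}|z_i-z_j|}{\min_{i\ne j}|z_i-z_j|}\right)\ge2,
\qquad \ell=\lceil\log_2m\rceil\le L .
\end{equation}
The letters $c,C$ denote positive absolute constants and $\Lambda$ denotes a quantity of the form $L^C$. Their values may change from line to line.

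\subsection{Defect and displacement rank}

The \emph{defect} $\dfc\mathcal X$ of a subspace $\mathcal X$ is $\dim(\mathcal X+Z\mathcal X)-\dim\mathcal X$. It equals the codimension in $\mathcal X$ of $\{x\in\mathcal X:Zx\in\mathcal X\}$. The \emph{displacement rank} \cite{HeRo84} of a matrix $Y$ is $d(Y)=\rank[Z,Y]$. Neither changes when the nodes are translated or scaled.

We have $\dfc\K_k=1$ for $k<m$. Indeed, $Z$ maps the vectors with $\deg p<k-1$ into $\K_k$, and $v$ lies in no proper invariant subspace.

\begin{lemma}\label{lem:defect}
The following statements hold.
\begin{enumerate}
\item[(a)] Both $d(Y_1+Y_2)$ and $d(Y_1Y_2)$ are at most $d(Y_1)+d(Y_2)$. Also $\dfc(Y\mathcal X)\le\dfc\mathcal X+d(Y)$.
\item[(b)] A projector satisfies $d(\Pi)=\dfc\ran\Pi+\dfc\ker\Pi$. A nested basis satisfies $\ord V=\max_k\dfc\ker\Pi_k$.
\item[(c)] If $P$ is the orthogonal projector onto $\mathcal X$ and $\zeta$ is not a node, then $\rank P^\perp(Z-\zeta I)^{-1}P\le\dfc\mathcal X$.
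\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the product rule for commutators and from $ZYx=YZx+[Z,Y]x$. For (b), write $Z$ in block form with respect to $\ran\Pi\oplus\ker\Pi$. The two defects are the ranks of the off-diagonal blocks, and $[Z,\Pi]$ consists of these blocks up to sign. For (c), let $\mathcal X_0=\{x\in\mathcal X:Zx\in\mathcal X\}$. Then $(Z-\zeta I)\mathcal X_0$ has codimension $\dfc\mathcal X$ in $\mathcal X$, and the resolvent maps it into $\mathcal X$.
\end{proof}

\subsection{Pencil formulation}

Recurrences are represented in \cite{VVV22} by pencils $(T,S)$ with $ZVS=VT$. The next lemma shows that our lower bound applies to all banded pencils, and that our constructions give sparse ones.

\begin{lemma}\label{lem:pencil}
Let $V$ be a nested basis. If $ZVS=VT$, where $S$ is nonsingular and $T,S$ have upper bandwidth $r$, then $\ord V\le r$. Conversely, if $\ord V\le r$, then $ZVS=VT$ for a Hessenberg pencil with $S$ nonsingular, subdiagonal ratios $t_{j+1,j}/s_{j+1,j}=\xi_j$, and at most $(r+2)m$ nonzero positions.
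\end{lemma}
\begin{proof}
In the first case, the columns of $VS$ and $VT$ with index above $k+r$ lie in $\ker\Pi_k$. Hence this space has defect at most $r$.

For the converse, consider the $m$-dimensional space of pairs $(s,Ms)$. Let $\mathcal G_k^-$ consist of the pairs with $Vs=p(Z)q_{k-1}(Z)^{-1}v$ and $\deg p<k-1$. It has dimension $k-1$. For $k<m$ it is the space of all pairs supported in $\{1,\dots,k\}$, since $\dfc\K_k=1$. The pairs supported in $\{k+1,\dots,m\}$ form a space $\mathcal G_k^+$ of dimension at least $m-k-r$.

Any two chains of subspaces have a common adapted basis. Use such a basis as the columns of $(S,T)$, ordered so that the first $j$ columns span $\mathcal G_{j+1}^-$ for $j<m$. Column $j$ then ends in row $j+1$. Its vector $Vs$ satisfies $(Z-\xi_jI)Vs\in\K_j$, or $Vs\in\K_j$ if $\xi_j=\infty$, which gives the ratios. Assign to each column the smallest interval containing its support. At most $r+1$ of these intervals contain both $k$ and $k+1$. Their total length is therefore at most $m+(r+1)(m-1)$.
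\end{proof}

\section{Lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For any nodes and poles there are a weight vector $v$ and an index $k$ such that every nested basis of order $r$ satisfies
\begin{equation}\label{eq:lower}
\|\Pi_k\|\ge\frac{c\rho}{r+1},\qquad
\|\Pi_k-P_k\|\ge\frac{c\rho}{r+1}-\frac1{\sqrt{r+1}} .
\end{equation}
\end{theorem}

We choose weights that spread $\K_k$ evenly over a set of well separated nodes. Every projector onto $\K_k$ is then far from diagonal, so its commutator with $Z$ has a large trace norm. The first step is a case of the scaling theorem of Barthe \cite{Ba98} and Forster \cite{Fo02}.

\begin{lemma}\label{lem:weights}
Let $1\le k<n$, and let all $k\times k$ minors of $U\in\mathbb C^{n\times k}$ be nonzero. There is a positive diagonal matrix $D$ such that the orthogonal projector onto $\ran DU$ has all diagonal entries equal to $k/n$.
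\end{lemma}
\begin{proof}
Consider $x\mapsto\log\det(U^H\diag(e^{x_i})U)$ on the hyperplane $\sum x_i=0$ in $\mathbb R^n$. By the Cauchy--Binet formula it is at least a constant plus the sum of the $k$ largest $x_i$. It therefore tends to infinity with $\|x\|$ and has a minimizer. There all partial derivatives are equal. They are the diagonal entries of the projector for $D=\diag(e^{x_i/2})$, and their sum is $k$.
\end{proof}

The second step uses a theorem of Bhatia, Davis and McIntosh \cite{BhDaMc83}: there is an absolute constant $c_0$ such that, for normal $A,B$ whose spectra are at distance at least $\delta$,
\begin{equation}\label{eq:BDM}
\|X\|_\tr\le c_0\delta^{-1}\|AX-XB\|_\tr .
\end{equation}

\begin{lemma}\label{lem:trace}
Consider $n\ge2$ nodes in the closed unit disc with mutual distances at least $\delta$. Let $\K\subset\mathbb C^n$ have defect at most one, and let its orthogonal projector $P$ have all diagonal entries equal to $\lfloor n/2\rfloor/n$. Then every projector $\Pi$ onto $\K$ with $d(\Pi)\le r+1$ satisfies
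\[
\|\Pi\|\ge\frac{n\delta}{36c_0(r+1)},\qquad
\|\Pi-P\|\ge\frac{n\delta}{36c_0(r+1)}-\frac1{\sqrt{r+1}} .
\]
\end{lemma}
\begin{proof}
For a diagonal matrix $\Omega$ of independent random signs,
\[
\E\|P^\perp\Omega P\|_\Fro^2=\sum_iP_{ii}(1-P_{ii})\ge 2n/9 .
\]
Since $\|P^\perp\Omega P\|\le1$, some choice of signs gives $\|P^\perp\Omega P\|_\tr\ge2n/9$. From $\Pi P=P$ and $P^\perp\Pi=0$ we get $P^\perp[\Omega,\Pi]P=P^\perp\Omega P$. Hence $\|[\Omega,\Pi]\|_\tr\ge2n/9$.

The matrix $[\Omega,\Pi]$ consists of the two blocks of $\Pi$ that join nodes of opposite sign, multiplied by $\pm2$. Applying \eqref{eq:BDM} to each block gives $\|[\Omega,\Pi]\|_\tr\le4c_0\delta^{-1}\|[Z,\Pi]\|_\tr$, so
\begin{equation}\label{eq:tracelower}
\|[Z,\Pi]\|_\tr\ge n\delta/(18c_0).
\end{equation}
The left side is at most $2(r+1)\|\Pi\|$, which proves the first bound.

By normality, $\|PZP^\perp\|_\Fro=\|P^\perp ZP\|_\Fro$. The latter matrix has rank and norm at most one, so $\|[Z,P]\|_\Fro\le\sqrt2$. The sum of the $r+1$ largest singular values is a norm, and for $[Z,\Pi]$ it equals the trace norm. Therefore
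\[
\|[Z,\Pi]\|_\tr\le\sqrt{2(r+1)}+2(r+1)\|\Pi-P\| ,
\]
and \eqref{eq:tracelower} gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $J$ index $n$ nodes that attain $\rho$, and put $k=\lfloor n/2\rfloor$. The matrix $[z_i^j/q_{k-1}(z_i)]_{i\in J,\,0\le j<k}$ has nonzero maximal minors. Lemma \ref{lem:weights} provides weights on $J$ and an orthogonal projector $P$ on $\mathbb C^J$ with constant diagonal. After translating and scaling the nodes, Lemma \ref{lem:trace} applies to $P$ with $n\delta=\rho$.

Give all other nodes the weight $t>0$. Then $P_k\to P\oplus0$ as $t\to0$. We claim that \eqref{eq:lower} holds with $c=1/(72c_0)$ when $t$ is small. Otherwise one of the two inequalities fails, with the same $r<m$, along a sequence $t\to0$. The offending projectors $\Pi_k$ are bounded and have displacement rank at most $r+1$. A subsequence converges to a projector onto $\ran P\oplus0$ with displacement rank at most $r+1$. Its principal block on $J$ is a projector onto $\ran P$ that contradicts Lemma \ref{lem:trace}.
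\end{proof}

\section{Approximating orthogonal projectors}\label{sec:approx}

In this section $P$ is the orthogonal projector onto any subspace of defect at most one. The displacement rank of $P$ may be large. We approximate $P$ by a random matrix of small displacement rank.

For a random scalar, vector or matrix $F$ put $\|F\|_L=(\E\|F\|^L)^{1/L}$. For a random square matrix put
\[
\alpha(F)=\sup_{\|x\|=1}\max\bigl(\|Fx\|_L,\|F^Hx\|_L\bigr),
\]
where $x$ is deterministic. These quantities will only be used for variables with finitely many values.

\begin{theorem}\label{thm:sample}
There is an absolute constant $C_0$ such that the following holds with $\Lambda_0=L^{C_0}$. For every integer $n\ge1$ there is a random matrix $\widehat P=P+N$ with $d(\widehat P)\le\Lambda_0n$ and $\alpha(N)\le\Lambda_0/\sqrt n$. Moreover, every random $m\times m$ matrix $F$ independent of $N$ satisfies
\begin{equation}\label{eq:sample}
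\max\bigl(\|NF\|_L,\|FN\|_L\bigr)\le\Lambda_0\left(\frac{\|F\|_L}{\sqrt n}+\frac{\rho\,\alpha(F)}{n}\right).
\end{equation}
\end{theorem}

The proof occupies the rest of this section.

\subsection{Blocks between separated nodes}

The main estimate says that blocks of $P$ between separated regions have small trace norm, independently of the weights and poles. The low rank property of inverses of elliptic operators with rough coefficients \cite{BeHa03} is similar in spirit.

\begin{lemma}\label{lem:block}
Let $a\in\mathbb C$ and $s>0$. Let $A,B$ be index sets with $|z_i-a|\le s$ for $i\in A$ and $|z_j-a|\ge2s$ for $j\in B$. Then $\|P(A,B)\|_\tr\le C\log^2m$.
\end{lemma}
\begin{proof}
Assume $a=0$ and $s=1$. A function is identified with the diagonal matrix of its values at the nodes. Let $\varphi(z)=\min(1,\max(0,2-|z|))$ and $\Gamma(f,g)=[f,[g,P]]$. The entries of $\Gamma(f,g)$ are
\[
(f(z_i)-f(z_j))\,(g(z_i)-g(z_j))\,P_{ij}.
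\]
Thus $\Gamma$ is bilinear and symmetric, and $P(A,B)$ is a submatrix of the Hermitian matrix $\Gamma(\varphi,\varphi)$. We bound the trace norms of the four blocks of this matrix with respect to $P$ and $P^\perp$.

\emph{Rational approximation of $\varphi$.} The Cauchy--Pompeiu formula gives
\[
\varphi(z)=\frac1\pi\int\frac{\bar\partial\varphi(\zeta)}{z-\zeta}\,d^2\zeta .
\]
Let $\chi$ be zero within distance $1/m$ of any node and equal to $\bar\partial\varphi$ elsewhere. For $1\le n\le m$, draw $\zeta_1,\dots,\zeta_n$ independently and uniformly from the disc $|\zeta|\le2$. Set
\[
\psi(z)=\frac4n\sum_{j=1}^n\frac{\chi(\zeta_j)}{z-\zeta_j},\qquad e=\varphi-\psi .
\]
The removed set has area at most $\pi/m$. The integral of $|z-\zeta|^{-1}$ over a set of area $\theta$ is at most $2\sqrt{\pi\theta}$. Hence $|\E e(z_i)|\le Cm^{-1/2}$. The variance of $e(z_i)$ is at most $Cn^{-1}\int|\chi(\zeta)|^2|z_i-\zeta|^{-2}\,d^2\zeta$. Consequently
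\begin{equation}\label{eq:ratapprox}
\E|e(z_i)|^2\le C(\log m)/n\qquad\text{for every }i.
\end{equation}
By Lemma \ref{lem:defect}(c), $P^\perp\psi P$ has rank at most $n$.

\emph{Diagonal blocks.} Let $G=P^\perp\varphi P$ and suppose its singular value $\sigma_{2n}(G)$ is positive. Let $U,U'$ contain its leading $2n$ left and right singular vectors. Then $U^H\varphi U'$ is the diagonal matrix of the leading singular values, and $\rank U^H\psi U'\le n$. The Eckart--Young--Mirsky theorem gives
\[
n\,\sigma_{2n}(G)^2\le\|U^HeU'\|_\Fro^2\le\|eU'\|_\Fro^2 .
\]
By \eqref{eq:ratapprox} the right side has expectation at most $C\log m$. Summing over $n$, and using $\|G\|\le1$, yields $\|G\|_\Fro^2\le C\log^2m$. The diagonal blocks of $\Gamma(\varphi,\varphi)$ are $2G^HG$ and $-2GG^H$, so they have the required trace norm.

\emph{Off-diagonal blocks.} Let $G'=P^\perp\Gamma(\varphi,\varphi)P$. We have
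\[
\Gamma(\varphi,\varphi)=\Gamma(e,e)+\Gamma(\varphi+e,\psi),\qquad
[\psi,P]=P^\perp\psi P-P\psi P^\perp .
\]
Since $P^\perp[f,P\psi P^\perp]P=0$ for every $f$, the matrix $P^\perp\Gamma(\varphi+e,\psi)P$ has rank at most $2n$. Suppose $\sigma_{3n}(G')>0$, and let $U,U'$ now contain the leading $3n$ singular vectors of $G'$. From $U^HP=0$ and $PU'=U'$ we get
\[
U^H\Gamma(e,e)U'=U^He\,(I-2P)\,eU' .
\]
The matrix $I-2P$ is unitary, so
\[
n\,\sigma_{3n}(G')\le\|U^H\Gamma(e,e)U'\|_\tr\le\|U^He\|_\Fro\|eU'\|_\Fro .
\]
The expectation is again at most $C\log m$. Summing over $n$, and using $\|G'\|\le4$, gives $\|G'\|_\tr\le C\log^2m$. The remaining block is $G'^H$.
\end{proof}

\subsection{Sampling}

We use the matrix Rosenthal inequality \cite[Theorem A.1]{ChGiTr12}. After symmetrization and Hermitian dilation it gives the following. If $S_j$ are independent random matrices with mean zero and at most $m$ rows and columns, then
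\begin{equation}\label{eq:ros}
\Bigl\|\sum_jS_j\Bigr\|_L\le CL\Bigl(\sigma+\bigl\|\max_j\|S_j\|\bigr\|_L\Bigr),
\end{equation}
where $\sigma^2=\max(\|\sum\E S_jS_j^H\|,\|\sum\E S_j^HS_j\|)$. For fixed matrices multiplied by independent signs, the right side is at most $CL\sigma$. For vectors, $\sigma^2=\sum\E\|S_j\|^2$.

Two properties of $\alpha$ are also needed. If $F,F'$ are independent and $G$ is deterministic, then
\begin{equation}\label{eq:alpha}
\alpha(FF')\le\alpha(F)\alpha(F'),\qquad
\bigl\|\,\|GF\|_\Fro\bigr\|_L\le\|G\|_\Fro\,\alpha(F).
\end{equation}
The first follows by conditioning. The second is Minkowski's inequality, with exponent $L/2$, applied to the squared row norms of $GF$. Finally, taking a maximum over $m$ variables costs at most a factor $m^{1/L}\le2$ in $\|\cdot\|_L$.

\begin{proof}[Proof of Theorem \ref{thm:sample}]
For $n>m$ take $\widehat P=P$. Assume $n\le m$.

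\emph{Partition of the entries.} Translate and scale the nodes into the half-open unit square so that their diameter is $1/2$. Call two half-open dyadic squares of equal side \emph{neighbours} if their closures meet. Call an ordered pair of such squares \emph{admissible} if both contain nodes, they are not neighbours, and their parents are neighbours. We identify a square with the indices of its nodes. The admissible pairs partition the off-diagonal positions, and only $O(L)$ side lengths occur.

Put admissible pairs $(A,B)$ in the same class if they have the same side $s$, the same offset from $A$ to $B$, and the same position of $A$ modulo $8s$ in both coordinates. Each coordinate of the offset is at most $3s$ in modulus, so there are $O(L)$ classes.

Fix one class, with pairs $(A_t,B_t)$. The squares $A_t$ are mutually at distance at least $s$, as are the $B_t$. Also $\dist(A_t,B_u)\ge s$ for all $t,u$. Put $b_{tu}=s/\dist(A_t,B_u)$. For fixed $u$ and $j\ge0$, the number of $t$ with $b_{tu}>2^{-j-1}$ is at most $C4^j$ by comparing areas. It is at most $C\rho2^j$ by the definition of $\rho$. Only $O(L)$ values of $j$ matter, so
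\begin{equation}\label{eq:sums}
\sum_tb_{tu}^2\le CL,\qquad\sum_tb_{tu}\le C\rho L .
\end{equation}
The same holds for sums over $u$. In particular, the matrix $[b_{tu}]$ has norm at most $C\rho L$.

\emph{One sample for one class.} Let $T_t$ have entries $(z_i-z_j)P_{ij}$ on $A_t\times B_t$ and zeros elsewhere. Lemma \ref{lem:block} applies with $a$ the centre of $A_t$ and radius $s/\sqrt2$. Writing $z_i-z_j=(z_i-a)-(z_j-a)$ gives $\|T_t\|_\tr\le\Lambda s$.

Choose a pair of unit singular vectors of $T_t$, with probability proportional to the singular value. Multiply both by $\|T_t\|_\tr^{1/2}$ to obtain $f_t$ and $g_t$, supported on $A_t$ and $B_t$. If $T_t=0$, take $f_t=g_t=0$. Then $\E f_tg_t^H=T_t$. Let $Y_{tu}$ have entries $f_t(i)\overline{g_u(j)}/(z_i-z_j)$ on $A_t\times B_u$ and zeros elsewhere, so that
\begin{equation}\label{eq:Ytu}
\|Y_{tu}\|_\Fro\le\Lambda b_{tu}.
\end{equation}
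With further independent random signs $\omega_t$, set $Y=\sum_{t,u}\omega_t\omega_uY_{tu}$. Then
\[
[Z,Y]=\Bigl(\sum_t\omega_tf_t\Bigr)\Bigl(\sum_u\omega_ug_u\Bigr)^H,
\]
so $d(Y)\le1$. The mean $\E Y$ equals $P$ on $\bigcup_tA_t\times B_t$ and is zero elsewhere.

\emph{Size of the sample.} We claim that, for $F$ independent of the random choices above,
\begin{equation}\label{eq:one}
\alpha(Y)\le\Lambda,\qquad
\max\bigl(\|YF\|_L,\|FY\|_L\bigr)\le\Lambda\bigl(\|F\|_L+\rho\,\alpha(F)\bigr).
\end{equation}
Put $Y_u=\sum_tY_{tu}$. The matrix $Y$ differs from $\sum_u\omega_uY_u$ by signs of rows, which do not affect $\|Yx\|$ or $\|YF\|$. By \eqref{eq:sums} and \eqref{eq:Ytu}, $\|Y_u\|\le\Lambda$. The $Y_u$ occupy disjoint sets of columns, so $\|\sum_uY_u^HY_u\|\le\Lambda$. Condition on $F$ and all $f_t,g_t$, and apply \eqref{eq:ros} to the signs. For a unit vector $x$ this gives $\|Yx\|_L\le\Lambda$.

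For $S_u=Y_uF$ we have $\|\sum_uS_u^HS_u\|\le\Lambda\|F\|^2$. The quantity $\|\sum_uS_uS_u^H\|^{1/2}$ is the norm of $[S_1\ S_2\ \cdots]$. Partition the rows of this matrix by the $A_t$. Its block $(t,u)$ has norm $\|Y_{tu}F\|$, so its norm is at most $C\rho L\gamma$, where
\[
\gamma=\max_{t,u}\|Y_{tu}F\|_\Fro/b_{tu}.
\]
There are at most $m^2$ pairs $(t,u)$. Thus \eqref{eq:alpha} and \eqref{eq:Ytu} give $\|\gamma\|_L\le\Lambda\alpha(F)$. Removing the conditioning bounds $\|YF\|_L$ as claimed. The same arguments apply to $Y^H$, and \eqref{eq:one} follows.

\emph{Averaging.} Add one sample for each class to the diagonal part of $P$. The result is $P+N_1$ with $\E N_1=0$ and $d(P+N_1)\le CL$. By the triangle inequality, $N_1$ also satisfies \eqref{eq:one}. Let $N$ be the mean of $n$ independent copies $N_j$. Then $d(P+N)\le CLn$.

Applying \eqref{eq:ros} to $N_jx$ and $N_j^Hx$ gives $\alpha(N)\le\Lambda/\sqrt n$. For $S_j=N_jF$, conditionally on $F$, we have $\sigma\le\sqrt n\,\alpha(N_1)\|F\|$. Since $n\le m$, also $\|\max_j\|S_j\|\|_L\le2\|N_1F\|_L$. Now \eqref{eq:ros} and \eqref{eq:one} give \eqref{eq:sample} for $NF$. The argument for $FN$ is the same.
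\end{proof}

\section{Construction of bases}\label{sec:bases}

The two upper bounds are as follows.

\begin{theorem}\label{thm:near}
For any nodes, weights and poles, and $0<\varepsilon\le1/2$, there is a nested basis with
\[
\|V-Q\|\le\varepsilon,\qquad\ord V\le L^C\left(\frac\rho\varepsilon+\frac1{\varepsilon^2}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:short}
There is an absolute constant $C$ such that the following holds with
\begin{equation}\label{eq:mu}
\mu=2^{5\sqrt{\log_2m}}L^C .
\end{equation}
For any nodes, weights and poles, and every $r\ge\mu$, there is a nested basis of order at most $r$ with
\[
\max_k\|\Pi_k-P_k\|\le\mu\left(\frac\rho r+\frac1{\sqrt r}\right).
\]
\end{theorem}

Two difficulties remain. The matrix $\widehat P$ of Theorem \ref{thm:sample} is not a projector onto the prescribed subspace. Also, projectors built separately for each $\K_k$ need not have nested kernels, so they need not come from one basis. We treat the second difficulty first.

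\subsection{From projectors to a nested basis}

Suppose a projector $\Pi^{(j)}$ onto $\K_j$ is given for each $j<m$. Halve $\{1,\dots,m\}$ repeatedly, as evenly as possible, to obtain a binary tree of intervals of height $\ell$. An interval $W$ that is not a singleton has a left half $W'$ and a right half $W''$. Each $j<m$ equals $\max W'$ for exactly one $W$. For this $W$, let $X_W$ agree with $Q^H(\Pi^{(j)}-P_j)Q$ on $W'\times W''$ and be zero elsewhere. Define
\begin{equation}\label{eq:R}
R_W=(I-X_W)R_{W'}R_{W''},\qquad R=R_{\{1,\dots,m\}},\qquad V=QR,
\end{equation}
with $R_W=I$ for singletons. The matrix $R$ is unit upper triangular, so $V$ is a nested basis.

\begin{lemma}\label{lem:nest}
If $\dfc\ker\Pi^{(j)}\le r'$ for all $j$, then $\ord V\le\ell(r'+4)$.
\end{lemma}
\begin{proof}
Let $H=Q^HZQ$. Each block $H(k{+}1{:}m,1{:}k)$ has rank $\dfc\K_k=1$. Write $[W]$ for the principal submatrix on an interval $W=\{a,\dots,b\}$. Every nonsingular upper triangular $U$ satisfies
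\begin{equation}\label{eq:window}
\rank\bigl((U^{-1}HU)[W]-U[W]^{-1}H[W]\,U[W]\bigr)\le2 .
\end{equation}
Indeed, $(U^{-1}HU)[W]$ involves only entries $H_{ii'}$ with $i\ge a$ and $i'\le b$. Those outside $W\times W$ form the two blocks $H(b{+}1{:}m,1{:}b)$ and $H(a{:}b,1{:}a{-}1)$, each of rank at most one.

Fix $W$ and $j=\max W'$, and take $U=I-Q^H(\Pi^{(j)}-P_j)Q$. This matrix is unit upper triangular, and the last $m-j$ columns of $QU$ span $\ker\Pi^{(j)}$. Hence the $W'\times W''$ block of $U^{-1}HU$ has rank at most $r'$. By \eqref{eq:window}, that block of $U[W]^{-1}H[W]\,U[W]$ has rank at most $r'+2$.

We have $U[W]=(I-X_W)[W]$ and $R[W]=U[W]\diag(R[W'],R[W''])$. The block diagonal factor does not change the rank of the block in question. Applying \eqref{eq:window} to $R$ shows that $M=R^{-1}HR$ satisfies $\rank M(W',W'')\le r'+4$.

Finally, $M(1{:}k,k{+}1{:}m)$ is partitioned into submatrices of the blocks $M(W',W'')$ for which $W$ contains both $k$ and $k+1$. There are at most $\ell$ such intervals.
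\end{proof}

\subsection{Nearly orthonormal bases}

Exact projectors are obtained by raising some of the weights gradually. Let $\K$ have dimension $k$, with $0<k<m$, and defect at most one. In a basis matrix of $\K$, choose a $k\times k$ submatrix of maximal volume \cite{GoTy01}, and number the nodes so that its rows come first. By Cramer's rule, $\K=\ran\left[\begin{smallmatrix}I\\B\end{smallmatrix}\right]$ with $|B_{ij}|\le1$. For $t>0$ put
\[
D_t=\diag(I_k,tI_{m-k}),\qquad\K(t)=D_t\K .
\]
Since $D_t$ commutes with $Z$, each $\K(t)$ has defect at most one. For $t\le1/m$,
\begin{equation}\label{eq:start}
\begin{bmatrix}I&0\\tB&0\end{bmatrix}
\end{equation}
is a projector onto $\K(t)$ of norm at most $2$. Its kernel has defect zero, so its displacement rank is at most one.

\begin{lemma}\label{lem:additive}
For $0<\eta\le1/10$ there is a projector onto $\K$ within $10\eta$ of the orthogonal projector whose kernel has defect at most $\Lambda(\rho/\eta+1/\eta^2)$.
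\end{lemma}
\begin{proof}
Start from \eqref{eq:start} at $t=2^{-\ell}$ and double $t$ in each of $\ell$ steps. Suppose $\Pi$ projects onto $\K(t)$ and $\|\Pi\|\le2$. Then $\Pi'=D_2\Pi D_2^{-1}$ projects onto $\K(2t)$, its kernel has the same defect, and $\|I-\Pi'\|\le5$.

Let $P$ be the orthogonal projector onto $\K(2t)$. Apply Theorem \ref{thm:sample} with $F=I$ and $n=\lceil4\Lambda_0^2/\eta^2+2\Lambda_0\rho/\eta\rceil$. Some realization $\widehat P=P+N$ has $\|N\|\le\eta$. The matrix $G=N(I-\Pi')$ satisfies $\|G\|\le5\eta\le1/2$ and $GP=0$. Therefore
\[
\Pi^+=(I-G)P(I-G)^{-1}=P(I-G)^{-1}
\]
is a projector onto $\K(2t)$ with $\|\Pi^+-P\|\le10\eta$. In particular $\|\Pi^+\|\le2$. Its kernel is the range of
\[
(I-G)P^\perp=P^\perp-G=(I-\widehat P)(I-\Pi'),
\]
which is $(I-\widehat P)\ker\Pi'$. By Lemma \ref{lem:defect}(a), each step raises the defect by at most $\Lambda_0n$.
\end{proof}

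\begin{proof}[Proof of Theorem \ref{thm:near}]
Take each $\Pi^{(j)}$ from Lemma \ref{lem:additive} with $\eta=\varepsilon/(20\ell)$, and define $V$ by \eqref{eq:R}. Lemma \ref{lem:nest} bounds its order. Grouping the intervals by depth writes $R$ as a product of $\ell$ matrices $I-\sum_WX_W$. Each sum is block diagonal and has norm at most $\varepsilon/(2\ell)$. Hence
\[
\|V-Q\|=\|R-I\|\le e^{\varepsilon/2}-1\le\varepsilon .\qedhere
\]
\end{proof}

\subsection{Shorter recurrences}

When $n$ is smaller than $\rho$, the error $N$ can have a large norm and the preceding proof fails. However, $N$ is still small in its action on independent matrices. We therefore use a correction that contains only products of independent factors.

Fix $n$ and put $\nu(F)=\|F\|_L+\rho\,\alpha(F)/\sqrt n$. For a random matrix $G$, let $\langle G\rangle$ be the least constant with
\[
\max\bigl(\nu(GF),\nu(FG)\bigr)\le\langle G\rangle\,\nu(F)
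\]
for all $F$ independent of $G$. This number depends only on the distribution of $G$. It is subadditive, and submultiplicative for independent factors. For deterministic $G$ it is at most $\|G\|$. Theorem \ref{thm:sample} and \eqref{eq:alpha} give
\begin{equation}\label{eq:Nsmall}
\langle N\rangle\le2\Lambda_0/\sqrt n ,
\end{equation}
a bound that does not involve $\rho$.

\begin{lemma}\label{lem:doubling}
Put $\tau=\lceil\sqrt{\log_2m}\rceil$, $\beta=2^\tau$ and $\eta=12\beta^2\Lambda_0/\sqrt n$, and suppose $\eta\le1$. There is a random projector $\Pi$ onto $\K$ with $d(\Pi)\le2\beta\Lambda_0n$ and $\langle\Pi-P\rangle\le\eta$, where $P$ is the orthogonal projector onto $\K$.
\end{lemma}
\begin{proof}
Start from \eqref{eq:start} at $t=\beta^{-\tau}\le1/m$ and multiply $t$ by $\beta$ in each of $\tau$ steps. Suppose $\Pi$ is a random projector onto $\K(t)$ with $\langle\Pi\rangle\le2$ and $d(\Pi)\le d$. Let $\Pi',\Pi''$ be independent copies of $D_\beta\Pi D_\beta^{-1}$. They project onto $\K(\beta t)$ and satisfy $\langle\Pi'\rangle\le2\beta$ and $\langle I-\Pi''\rangle\le3\beta$.

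Within this step let $P$ be the orthogonal projector onto $\K(\beta t)$. Take an independent $\widehat P=P+N$ from Theorem \ref{thm:sample}, and set
\[
\Pi^+=\Pi''+\Pi'\widehat P(I-\Pi'').
\]
This matrix maps into $\K(\beta t)$ and is the identity there, so it is a projector onto that space. Since $\Pi'P=P$ and $P\Pi''=\Pi''$,
\[
\Pi^+-P=\Pi'N(I-\Pi'').
\]
The three factors are independent. Thus \eqref{eq:Nsmall} gives $\langle\Pi^+-P\rangle\le\eta$, and $\langle\Pi^+\rangle\le2$. The identity $I-\Pi^+=(I-\Pi'\widehat P)(I-\Pi'')$ gives $d(\Pi^+)\le2d+\Lambda_0n$. After $\tau$ steps the displacement rank is at most $2^\tau(1+\Lambda_0n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:short}]
Put $n=\lfloor r/(6\ell\beta\Lambda_0)\rfloor$. We have $\beta\le2\cdot2^{\sqrt{\log_2m}}$. If $C$ in \eqref{eq:mu} is large enough, then $r\ge\mu$ implies $n\ge(24\ell\beta^2\Lambda_0)^2$, that is, $2\ell\eta\le1$. Choose the $\Pi^{(j)}$ independently from Lemma \ref{lem:doubling} and define $V$ by \eqref{eq:R}. By Lemmas \ref{lem:defect}(b) and \ref{lem:nest}, every realization has
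\[
\ord V\le\ell(2\beta\Lambda_0n+4)\le r .
\]
The matrices $X_W$ are independent and $\langle X_W\rangle\le\eta$.

Fix $k<m$ and put $F_W=R_WE_kR_W^{-1}-E_k$. This matrix is supported on $W\times W$. It vanishes unless $W$ contains both $k$ and $k+1$. Hence $F'=F_{W'}+F_{W''}$ has at most one nonzero term, and it is independent of $X_W$. Since $X_W^2=0$ and $X_W(E_k+F')X_W=0$, we obtain
\begin{align*}
F_W&=(I-X_W)(E_k+F')(I+X_W)-E_k\\
&=F'+(E_k+F')X_W-X_W(E_k+F').
\end{align*}
Because $\nu(E_k)\le\nu(I)$, it follows that
\[
\nu(F_W)+\nu(I)\le(1+2\eta)\bigl(\nu(F')+\nu(I)\bigr).
\]
Iterate this along the at most $\ell$ intervals that contain $k$ and $k+1$. At the root, $F_W=Q^H(\Pi_k-P_k)Q$, so
\[
\|\Pi_k-P_k\|_L\le\bigl((1+2\eta)^\ell-1\bigr)\nu(I)\le4\ell\eta\,(1+\rho/\sqrt n).
\]
The maximum over $k$ costs a factor $2$. Some realization therefore satisfies
\[
\max_k\|\Pi_k-P_k\|\le96\,\ell\beta^2\Lambda_0\left(\frac1{\sqrt n}+\frac\rho n\right).
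\]
Substituting $n\ge r/(12\ell\beta\Lambda_0)$ completes the proof.
\end{proof}

\section{Analysis of node configurations}\label{sec:nodes}

The three bounds solve Problem \ref{prob} up to the factors $\mu$ and $L^C$, in the following ranges.

\begin{corollary}\label{cor}
For any nodes and poles,
\begin{align*}
c\Bigl(1+\frac\rho r\Bigr)&\le\kappa_r\le2\mu\Bigl(1+\frac\rho r\Bigr)&&\text{for }r\ge\mu,\\
c\,\frac\rho\varepsilon&\le r(\varepsilon)+1\le L^C\frac\rho\varepsilon&&\text{for }1/\rho\le\varepsilon\le1/2 .
\end{align*}
The lower bound on $\kappa_r$ holds for all $r\ge1$.
\end{corollary}
\begin{proof}
The first line follows from Theorems \ref{thm:lower} and \ref{thm:short} and from $\|\Pi_k\|\ge1$. The upper bound in the second line is Theorem \ref{thm:near}. If $\|V-Q\|\le\varepsilon\le1/2$, then $R=Q^HV$ satisfies
\[
\|\Pi_k-P_k\|=\|[R-I,E_k]R^{-1}\|\le4\varepsilon .
\]
For the weights of Theorem \ref{thm:lower}, inequality \eqref{eq:lower} then gives $r+1\ge c\min(\rho/\varepsilon,\rho^2)$. This is $c\rho/\varepsilon$ when $\varepsilon\ge1/\rho$.
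\end{proof}

\subsection{Nodes on curves}

Suppose the nodes lie on a connected curve whose length inside any disc of radius $R$ is at most $aR$. Consider $n\ge2$ nodes in such a disc with mutual distances at least $\delta$. The open discs of radius $\delta/2$ around them are disjoint, and each contains length at least $\delta/2$. They lie in a disc of radius $2R$, so $\rho\le4a$.

A convex curve has $a=2\pi$. Hence all convex curves, including polygons and the thin ellipse used in the experiments of \cite{VVV22}, admit nested bases within $\varepsilon$ of the orthonormal one with order at most $L^C/\varepsilon^2$. The bound does not depend on the weights or the poles, even when the poles are very close to the nodes.

\subsection{Nodes filling a region}

For a $\sqrt m\times\sqrt m$ square grid, $\sqrt{2m}\le\rho\le4\sqrt m$ and $L=O(\log m)$. Corollary \ref{cor} gives
\[
\kappa_r=m^{o(1)}\bigl(1+\sqrt m/r\bigr)\qquad(r\ge\mu).
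\]
The order needed to obtain a bounded condition number for all weights is $\sqrt m$, up to a power of $\log m$. Since $\rho\le4\sqrt m$ always holds, no node set needs more than $L^C\sqrt m$.

The tridiagonal pencil problem of \cite{VVV22} produces a nested basis $V$ of order at most one, together with a dual basis $V^{-H}$. On the grid, with the weights of Theorem \ref{thm:lower}, every such pair has $\|V\|\|V^{-1}\|\ge c\sqrt m$. This loss occurs in exact arithmetic and for every choice of dual weights and dual poles.

\section{Conclusion}

For the least favourable weights, the best nested basis with a recurrence of order $r\ge\mu$ has projector norms of size $1+\rho/r$, up to the factor $\mu$. The order needed for a bounded condition number is $\rho$, up to a power of $L$. On convex curves there is consequently almost no conflict between a short recurrence and a well-conditioned basis. On two-dimensional grids the conflict is unavoidable for some weights, and it disappears at order about $\sqrt m$, well below the order $m$ of a full Hessenberg pencil.

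The constructions use the orthogonal projectors, so they are not a faster way to compute a basis. We make no claim about rounding errors in running the recurrences, or about the conditioning of the pencil in Lemma \ref{lem:pencil}. It remains open whether $\mu$ can be replaced by a power of $L$, and whether the lower bound is sharp for tridiagonal pencils themselves.

\end{document}
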